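# The Optimal Metric Distortion of Multi-Stage Elections with Strategic Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how good a winner a multi-stage election can guarantee when every voter is strategic. Voters and candidates lie in a metric space that is known to the voters but not to the designer. Voters have strict preferences over the candidates, minimise their expected distance to the winner, and pay nothing to vote. For any numbers of voters and candidates and any $\varepsilon>0$, we construct a finite election, made of sequential public ballots and public lots, in which every subgame-perfect equilibrium has distortion at most $2+\varepsilon$. With an even number of voters, no election guarantees less than $2$. By contrast, every randomised rule that receives sincere rankings is known to have distortion above $2.11$ on large instances. Our main step shows that preferences over lotteries always determine a lottery of distortion at most $2$. This lottery is computable in polynomial time, although the election we build from it is very large.

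**Keywords:** Computational Social Choice; Metric distortion; Strategic voting; Multi-stage elections; Backward induction

## 1 Introduction

Many offices are filled in stages. Parties hold primaries before a general election, and legislatures vote on amendments before the bill. For five centuries Venice chose its Doge through a sequence of votes and lots [19]. In all these procedures, a voter has reason to judge an early ballot by its effect on later stages.

Two approaches to such procedures have developed separately. Borodin et al. [6] evaluate primaries by their *distortion*, the worst-case ratio between the social cost of the winner and that of the best candidate. They assume sincere voters. Cleveland, de Keijzer and Polukarov [10] give voters cardinal utilities and let them play a subgame-perfect equilibrium. They study the complexity of the resulting game and leave welfare aside. Together these works raise a design question: *what is the lowest distortion that a multi-stage election can guarantee in equilibrium?*

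One might expect sincere voting to be the benchmark that strategic voting can at best match. With sincere rankings, the optimal deterministic distortion is $3$ [4, 13]. For randomised rules it was conjectured to be $2$ [16], but Charikar and Ramakrishnan [7] proved a lower bound that tends to about $2.1126$ as the number of candidates grows. We show that strategic voters can do better than this bound.

**Our contribution.** We consider fully informed voters who have strict preferences over candidates, minimise expected distance, and face no participation costs. Specifically, we:

- Prove that every profile of preferences over lotteries admits a lottery of distortion at most $2$ (Theorem 3);
- Strengthen this result so that groups of identical voters also receive a guaranteed utility (Theorem 4);
- Construct a finite election, without payments, in which every subgame-perfect equilibrium has distortion at most $2+\varepsilon$ (Theorem 5). The constant $2$ is optimal (Proposition 1).

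Our election is purpose-built. The upper bound does not apply to first-past-the-post primaries as they are actually run.

*Proof overview.* When later stages involve lots, an early ballot is a choice between lotteries. It therefore reveals more than a ranking, though it never reveals the scale or the offset of a voter's distances. Section 4 shows, by a minimax argument, that this partial information suffices for distortion $2$. Section 5 makes voters disclose it. The obstacle there is that the winner is public, so any penalty for one voter falls equally on all who share her preferences.

## 2 Related Work

Metric distortion was introduced by Anshelevich et al. [4]. The deterministic optimum of $3$ is attained in [13, 17]. Random dictatorship is strategyproof and has distortion $3-2/n$, while two candidates already force distortion $2$ [5, 12]. The conjecture that $2$ is attainable from rankings was refuted independently in [7] and [18]. The first constant below $3$ is due to Charikar et al. [8]. Chen, Cheng and Wang [9] study multi-round protocols that save communication. We know of no earlier constant below $3$ that holds in every equilibrium on general metric spaces.

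A second line of work lowers distortion with extra information, such as ratios of distances [1] or the results of small-group deliberation [15]. That information changes when one voter's distances are shifted or rescaled, so her incentives in an election cannot reveal it. We use only information that is invariant under both operations. Our minimax formulation follows the linear-programming view of [7, 16]. Our weighting extends, in the dual, the proportional-to-squares lottery of [5].

For sequential voting, Xia and Conitzer [20] show that backward induction can produce very poor winners. Its complexity is studied in [10, 11].

Finally, our election draws on *virtual implementation*. Abreu and Sen [3] approximately implement arbitrary rules in Nash equilibrium, using simultaneous moves. Abreu and Matsushima [2] introduced the device of splitting the outcome into many small rounds and checking them against self-reports. Glazer and Perry [14] made it sequential by fining the last voter to disagree. We use both ideas. Their constructions, however, assume small fines that single out one agent, which an election does not have. They also incur an additive error, which can make distortion unbounded. Theorem 4 and Section 5.2 address these two problems.

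## 3 Preliminaries

Let $V=[n]$ be the *set of voters* and $A$ a set of $m\ge2$ *candidates*. A *lottery* is a probability distribution on $A$. We identify a candidate with its point mass and extend functions on $A$ linearly to lotteries. Inequalities between functions are pointwise.

### 3.1 Voting Framework

An *election* is a finite rooted tree whose leaves are labelled with winners. Each internal node is a *stage* of one of two kinds:

- **Ballot:** a designated voter chooses a child.
- **Lot:** a child is drawn with fixed probabilities.

All moves are public. Compared with the sequential model of [10], one voter acts at a time, ballots may be arbitrary symbols, lots are allowed, and voting is free.

Backward induction shows that a subgame-perfect equilibrium (SPNE) always exists. Our guarantees cover all SPNE, including mixed ones and those that break ties according to the history.

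### 3.2 Voter Cost and Distortion

An *instance* is a pseudometric $d$ on $V\cup A$ in which no voter is equidistant from two candidates. It is common knowledge among the voters, but the election cannot depend on it. Voter $i$ minimises the expectation of $d_i(c)=d(i,c)$. The *social cost* of a lottery is $\mathrm{SC}(p)=\frac1n\sum_i d_i(p)$.

The *distortion* of an election is the least factor by which $\min_o\mathrm{SC}(o)$ bounds $\mathrm{SC}(p)$, over all instances and all SPNE outcomes $p$.

The triangle inequality gives
$$d_i(c)\le d_i(c')+d_j(c')+d_j(c)\qquad(i,j\in V,\ c,c'\in A).\tag{1}$$
Conversely, a nonnegative matrix satisfying (1) extends to a pseudometric by shortest paths.

A *type* is a function $g:A\to[0,1]$ with minimum $0$ and maximum $1$. In any instance, voter $i$ has a unique type $g_i$ such that
$$d_i=\alpha_i+\lambda_i(1-g_i)\tag{2}$$
with $\alpha_i\ge0$ and $\lambda_i>0$. Her type encodes exactly her preferences over lotteries. The equilibria of an election therefore depend only on the *profile* $(g_i)_{i\in V}$.

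**Definition 1 (Safe lottery).** A matrix $d$ is *compatible* with a profile if it satisfies (1) and (2) for some $\alpha_i,\lambda_i\ge0$. A lottery $p$ is *safe* if $\mathrm{SC}(p)\le2\,\mathrm{SC}(o)$ for every compatible matrix and every $o\in A$.

Ties and $\lambda_i=0$ are allowed in this definition.

#### Toy Example: What a Ballot Can Reveal

A voter chooses between electing $b$ and tossing a coin between $a$ and $c$. If her distances to $(a,b,c)$ are $(0,1,10)$, she elects $b$. If they are $(0,9,10)$, she tosses the coin, although her ranking is the same. No election, however, can distinguish $(0,1,10)$ from $(5,5.1,6)$. A safe lottery must serve both of these cases.

## 4 Distortion Under Preferences Over Lotteries

The design problem splits into two questions.

> **Question 1 (Information).** What distortion can be guaranteed if the profile is known?

> **Question 2 (Incentives).** Can an election give the same guarantee in every equilibrium?

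This section answers the first, and Section 5 the second.

### 4.1 The Lower Bound

The standard two-group example [4, 5, 12] carries over to our setting.

**Proposition 1 (Lower bound).** *If $n$ is even, every election has distortion at least $2$, as does every rule mapping profiles to lotteries. If also $m=2$, every election without lots has distortion at least $3$.*

*Proof.* Give half the voters an injective type $g$ and the other half the type $1-g$. Let $p$ be an outcome for this profile. By symmetry, assume $g(p)\le\frac12$.

Give the first half the costs $1-g$ and the second half the costs $\frac12+\eta g$. For small $\eta>0$ this satisfies (1). Then $\mathrm{SC}(p)\ge\frac12$, while the first half's favourite has social cost $\frac14+\frac\eta2$. Now let $\eta\to0$.

Without lots and with $m=2$, take a pure SPNE. We may then assume $g(p)=0$, which gives $\mathrm{SC}(p)\ge\frac34$. ∎

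### 4.2 Existence of Safe Lotteries

For $\mu,X:A\to\mathbb R_{\ge0}$, define a lottery $p[\mu,X]$ as follows. If $X$ has a zero, it is a point mass on one. Otherwise it gives $c$ probability proportional to $\mu(c)/X(c)$. In our applications $\mu\ne0$ whenever $X$ has no zero.

**Lemma 2 (Weighting inequality).** *Let $f:A\to\mathbb R$, let $0\le y\le\mu$, and put $Y=\sum_cy(c)$. Suppose that $\rho\ge1$ and $0\le H\le N$ satisfy*
$$f\le X\le\rho f+H,\qquad f\le Y,\qquad\sum_cy(c)f(c)\le0,\qquad\sum_c\bigl(\mu(c)-y(c)\bigr)\le N.$$
*Then $f(p[\mu,X])\le(H+N)/4$.*

*Proof.* Let $\theta=(H+N)/4$. The claim is immediate if $X$ has a zero or $Y\le\theta$, so assume neither. Then $Y>0$, so some $c$ has $f(c)\le0$, and hence $H\ge X(c)>0$. We must show that $\sum_c\mu(c)(f(c)-\theta)/X(c)\le0$. We use two pointwise bounds:
$$\frac{f-\theta}X\le-\frac\theta H+\frac{H+\rho\theta}{H^2}f,\qquad\frac{f-\theta}X\le1-\frac\theta Y.\tag{3}$$

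*Where $f\le\theta$.* The left side is nonpositive, which gives the second bound. It is also at most $(f-\theta)/(\rho f+H)$. This expression is concave in $f$ where its denominator is positive, and the first bound is its tangent at $f=0$.

*Where $f>\theta$.* Write $f=\omega\theta$ with $\omega>1$. Since $X\ge f$, the left side is at most $1-1/\omega$, which gives the second bound. Let $j=\theta/H\ge\frac12$. The right side of the first bound equals
$$j(\omega-1)+\rho j^2\omega\ \ge\ \tfrac34\omega-\tfrac12\ \ge\ 1-1/\omega,$$
because $\frac34\omega+1/\omega\ge\sqrt3>\frac32$.

*Summation.* Apply the first bound in (3) with weights $y$ and the second with weights $\mu-y$. The required sum is at most
$$-\frac{\theta Y}H+N\Bigl(1-\frac\theta Y\Bigr)\le N-2\theta\sqrt{N/H}\le0,$$
since $\theta\ge\sqrt{HN}/2$. ∎

**Theorem 3 (Distortion 2).** *Every profile has a safe lottery. For rational profiles, one can be computed in polynomial time.*

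*Proof.* *Minimax.* A *family* consists of one compatible matrix $d^o$ for each $o\in A$. For a given family, put
$$f_i(c)=\sum_o\bigl(d^o_i(c)-d^o_i(o)\bigr),\qquad D_i=2\sum_od^o_i(o),\qquad E(p)=\sum_i\bigl(2f_i(p)-D_i\bigr).$$
Families with entries at most $1$ form a compact convex set, and $E$ is bilinear in the family and the lottery. Suppose that each family admits a $p$ with $E(p)\le0$. By the minimax theorem and scaling, one $p$ then works for all families. Setting all matrices but one to zero shows that this $p$ is safe. So fix a family.

*The lottery.* Define
$$x(o,c)=\max\Bigl\{0,\ \max_j\bigl(d^o_j(c)-d^o_j(o)\bigr)\Bigr\},\qquad\mu(o)=\max_cx(o,c),\qquad X(c)=\sum_ox(o,c).$$
We show that $p[\mu,X]$ makes every term of $E$ nonpositive.

*One voter.* Fix $i$. By (1),
$$d^o_i(c)-d^o_i(o)\ \le\ x(o,c)\ \le\ \bigl(d^o_i(c)-d^o_i(o)\bigr)+2d^o_i(o).\tag{4}$$
Summing over $o$ gives
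$$f_i\le X\le f_i+D_i.\tag{5}$$
Let $\lambda^o_i$ be her scale in $d^o$, and put $y_i(o)=\lambda^o_ig_i(o)$. By (2), $y_i(o)=\max_c(d^o_i(c)-d^o_i(o))$. Maximising (4) over $c$ therefore gives
$$0\le y_i\le\mu,\qquad\sum_o\bigl(\mu(o)-y_i(o)\bigr)\le D_i.\tag{6}$$
Put $Y_i=\sum_oy_i(o)$ and $\Lambda_i=\sum_o\lambda^o_i$. Her type is the same in every matrix, so $f_i=Y_i-\Lambda_ig_i$. With Cauchy–Schwarz, this yields
$$f_i\le Y_i,\qquad\sum_cy_i(c)f_i(c)=\Bigl(\sum_c\lambda^c_ig_i(c)\Bigr)^2-\Bigl(\sum_c\lambda^c_i\Bigr)\Bigl(\sum_c\lambda^c_ig_i(c)^2\Bigr)\le0.\tag{7}$$
Lemma 2 with $\rho=1$ and $H=N=D_i$ now gives $f_i(p[\mu,X])\le D_i/2$.

*Running time.* For each $o$, safety says that a linear functional, with coefficients affine in $p$, is nonpositive on a cone defined by $O(n^2m^2)$ inequalities. By Farkas' lemma, this is a linear system of polynomial size in $p$ and the multipliers. ∎

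### 4.3 Guarantees for Blocs

A *bloc* of a profile is a maximal set $S$ of voters with a common type $g_S$. Let $w_S=|S|/n$, and fix a candidate $t_S$ with $g_S(t_S)=1$.

If the voters form two blocs with opposite types, an election is a constant-sum game. The utilities that the two blocs can secure then add up to $1$. We must therefore concede this much power to blocs, and we divide it according to
$$\beta(w)=\begin{cases}0,&w\le\frac13,\\1-\frac{1-w}{2w},&\frac13\le w\le\frac12,\\\frac w{2(1-w)},&\frac12\le w\le\frac23,\\1,&w\ge\frac23.\end{cases}$$
This function is nondecreasing and satisfies $\beta(w)+\beta(1-w)=1$ and $2(1-w)\beta(w)\le w$. At most two parts of a partition of $V$ have share above $\frac13$, so the values of $\beta$ on the parts sum to at most $1$.

**Theorem 4 (Safety with bloc guarantees).** *Every profile has a safe lottery $p$ with $g_S(p)\ge\beta(w_S)$ for every bloc $S$. If $\sum_S\beta(w_S)=1$, one may take $p=\sum_S\beta(w_S)t_S$.*

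*Proof.* *The second claim.* Fix a compatible matrix and $o\in A$. Let $C_S$ be the average of $d_i(o)$ over $i\in S$. For $i\in S$ we have $d_i(t_S)\le d_i(o)$, so (1) gives $d_j(t_S)-d_j(o)\le2d_i(o)$ for every $j$. Hence
$$\beta(w_S)\bigl(\mathrm{SC}(t_S)-\mathrm{SC}(o)\bigr)\le2\beta(w_S)(1-w_S)C_S\le w_SC_S.$$
Summing over blocs proves safety. This covers every profile that has a bloc of share at least $\frac23$.

*Blocs of share at most $\frac12$.* Give members of $S$ the costs $1-g_S$ and everyone else the constant cost $\frac12$. This matrix is compatible. Comparing with $t_S$, every safe lottery satisfies $w_S(1-g_S(p))\le(1-w_S)/2$, which implies the guarantee.

*A majority bloc.* It remains to treat one bloc $S$ with $\frac12<w_S<\frac23$. Write
$$T=V\setminus S,\quad t=t_S,\quad u=1-g_S,\quad k=|S|/|T|,\quad s=2-k\in(0,1).$$
The guarantee reads $u(p)\le s/2$. We apply the minimax argument of Theorem 3 to this convex set of lotteries. Fix a family, and let subscripts $S$ and $T$ denote averages over those sets. We need a lottery with $u(p)\le s/2$ and
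$$\bar E(p):=k\bigl(2f_S(p)-D_S\bigr)+\bigl(2f_T(p)-D_T\bigr)\le0.$$
Here $f_S=\Lambda u-\eta$, where $\Lambda=\Lambda_S$ and $\eta=-f_S(t)\ge0$. By (5), $f_T(t)\le X(t)\le D_S-\eta$.

*Step 1: two direct cases.* Suppose $s\le\frac38$. Let $q$ elect a favourite of a uniformly random voter in $T$. Since $f_i$ is nonpositive at a favourite of $i$, (5) gives $f_S(q),f_T(q)\le X(q)\le D_T$. Thus $p=\frac s2q+\frac k2t$ works, because
$$\bar E(p)\le\bigl(s(3-s)-1\bigr)D_T\le0.$$

Now let $s>\frac38$, and put $\Gamma=D_S+2\eta$ and $\Delta=D_T+\eta$. Then $\bar E(t)\le s\Gamma-\Delta$, so $t$ works unless $\Delta<s\Gamma$. In that case, rescale the family so that $\Gamma=1$. We now have
$$\Delta<s,\qquad\bar E(t)\le s-\Delta.$$

*Step 2: tilting towards $t$.* For $L\ge\Lambda$ with $L>0$, put $z=L-\Lambda$ and
$$p_L=p[\mu+z\mathbf 1_t,\ X+zu],$$
where $\mathbf 1_t$ is the indicator of $t$.

For $i\in S$, apply Lemma 2 to $f_i+zu$ and $y_i+z\mathbf 1_t$, with $\rho=1$ and $H=N=D_i$. Conditions (5) and (6) are preserved, and (7) holds with $\lambda^t_i$ increased by $z$. Averaging over $S$ gives $Lu(p_L)-\eta\le D_S/2$, that is,
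$$u(p_L)\le1/(2L).\tag{8}$$

For $i\in T$, keep $f_i$ and $y_i$, and take $N=D_i+z$. We have $u\le1$, and (5) gives $\Lambda u\le f_i+D_i+\eta$. Put $r_i=\min\{1,(D_i+\eta)/\Lambda\}$, with $r_i=1$ if $\Lambda=0$. Then
$$f_i\le X+zu\le\rho f_i+D_i+zr_i,$$
with $\rho=1$ if $r_i=1$ and $\rho=1+z/\Lambda$ otherwise. Lemma 2 gives $2f_i(p_L)-D_i\le z(1+r_i)/2$.

Let $r=\min\{1,\Delta/\Lambda\}$, again with $r=1$ if $\Lambda=0$, and let $\kappa=(1+r)/2$. By concavity, the average of the $r_i$ is at most $r$. Together with (8), this gives
$$\bar E(p_L)\le(L-\Lambda)(\kappa-k/L).$$

*Step 3: choosing $L$.* If $\Lambda\ge1/s$, then $p_\Lambda$ works. Otherwise, for positive $L\in[\Lambda,1/s]$, the lottery $p=sL\,p_L+(1-sL)t$ satisfies $u(p)\le s/2$ and
$$\bar E(p)\le Q(L):=(1-sL)(s-\Delta)+s(L-\Lambda)(\kappa L-k).$$

- If $\Delta\ge s\Lambda$, then $\Lambda<1$, and $\kappa\le1$ gives $Q(1)\le(1-s)(s\Lambda-\Delta)\le0$. In the remaining cases $r=\Delta/\Lambda<s$.
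- If $s\ge\frac12$, then $\kappa\le\frac{1+s}2\le s(2-s)$. If $r\le\frac s2$, then $\kappa\le\frac12+\frac s4\le s(2-s)$, since $\frac38<s<1$. In either case $Q(1/s)\le0$.
- Otherwise $\frac s2<r<s<\frac12$. Take $L=s/r$, so that $\Lambda<L<2<1/s$ and $s-\Delta=r(L-\Lambda)$. Since $(s-r)^2<s^2/4$ and $(1-r)/2>\frac14$,
$$Q(L)=\frac{L-\Lambda}r\Bigl((s-r)^2-s^2\,\frac{1-r}2\Bigr)\le0.$$

These cases are exhaustive. ∎

**Takeaway.** Preferences over lotteries carry enough information for distortion $2$, even after blocs receive the power that the election will give them.

## 5 Distortion Under Sequential Voting

**Theorem 5 (Distortion $2+\varepsilon$ in every equilibrium).** *For all $n$, $m$ and $\varepsilon>0$, there is a finite election with lots such that, in every instance (with strict preferences and complete information, as in Section 3.2), every SPNE outcome $p$ satisfies*
$$\mathrm{SC}(p)\le(2+\varepsilon)\min_o\mathrm{SC}(o).$$

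We first obtain an additive error and then remove it. Because equilibria need not be unique, we bound each voter's cost separately.

**Definition 2 (Cap).** In a given instance, a vector $(z_i)_{i\in V}$ is a *cap* for an election if every SPNE outcome $p$ has $d_i(p)\le z_i$ for all $i$.

### 5.1 An Election with Additive Error

**Proposition 6 (Additive guarantee).** *For every nonempty $B\subseteq A$ and $\varepsilon\in(0,1)$, there are an election $G(B,\varepsilon)$ with winners in $B$ and a number $\pi>0$ such that:*

1. *under any strategies, each member of $B$ wins with probability at least $\pi$;*
2. *for every instance and every $o\in B$, the election has a cap whose average is at most $2\,\mathrm{SC}(o)+\varepsilon\operatorname{diam}(B)$.*

*Proof.* A singleton is elected outright, so let $b=|B|\ge2$. Throughout this proof, types are normalised on $B$, which is possible because preferences are strict. Put $\varepsilon_0=\varepsilon/11$.

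Let $\sigma$ be the least positive value of $1-\sum_S\beta(|S|/n)$ over partitions of $V$, with $\sigma=1$ if there is none. We first define the ingredients for a given precision $0<h\le\varepsilon_0\sigma/n$.

**Test lotteries.** For a type $g$, subtract its mean to obtain $g^\circ$, and let $e(g)=g^\circ/\|g^\circ\|_2$. Note that $\|g^\circ\|_2\ge\frac12$. The map $e$ is continuous and injective on the compact set of types. Hence there is $h'\in(0,\frac14]$ such that $e(g)\cdot e(\theta)\ge1-2h'$ implies $\|g-\theta\|_\infty\le h$. Choose a finite set $\Theta$ of types such that every $g$ has some $\theta\in\Theta$ with $e(g)\cdot e(\theta)\ge1-h'$.

For each $\theta\in\Theta$, draw a *length* $\ell_\theta$ independently and uniformly from $M\ge n|\Theta|^2/\varepsilon_0$ equally spaced points in $[1-h',1]$. Let $v_\theta=\ell_\theta e(\theta)/(2b)$, and let $U$ be the uniform lottery on $B$. Then $U\pm v_\theta$ are lotteries with all entries at least $1/(2b)$.

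Choose $\gamma\in(0,\frac1{8b}]$ such that $16b\gamma$ is less than the spacing of the lengths. We claim that for each fixed $g$, with probability at least $1-\varepsilon_0/n$, some $\theta\in\Theta$ satisfies
$$\|g-\theta\|_\infty\le h,\qquad g\cdot v_\theta\ge\gamma,\qquad g\cdot v_\theta\ge g\cdot v_{\theta'}+\gamma\quad(\theta'\ne\theta).\tag{9}$$
Indeed, a maximiser $\theta$ of $g\cdot v_\theta$ has $\ell_\theta\,e(g)\cdot e(\theta)\ge(1-h')^2\ge1-2h'\ge\frac12$. This gives the first two conditions.

For the third, take any pair $\theta\ne\theta'$ with $e(g)\cdot e(\theta)\ge\frac12$. The coefficient of $\ell_\theta$ in $g\cdot v_\theta$ is at least $1/(8b)$. So, given $\ell_{\theta'}$, at most one value of $\ell_\theta$ makes $|g\cdot(v_\theta-v_{\theta'})|<\gamma$. A union bound over pairs proves the claim.

Finally, fix
$$\delta=\frac{\varepsilon_0\gamma}{3n},\qquad\text{an integer }K>\frac1{\delta\gamma},\qquad0<\zeta<\min\Bigl\{h,\frac{\delta\gamma}{2n}\Bigr\}.$$

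**Targets.** For each profile $P\in\Theta^n$, fix a lottery $p_P$ from Theorem 4. Let $\xi=1-\sum_S\beta(w_S)$, summing over the blocs of $P$. If $\xi=0$, use the explicit lottery of that theorem and set $F(P)=p_P$. Otherwise set
$$F(P)=(1-\varepsilon_0)p_P+\varepsilon_0\sum_S\bigl(\beta(w_S)+\xi w_S\bigr)t_S.$$
In the second case, the type of each bloc $S$ values $F(P)$ at no less than $\beta(w_S)+\varepsilon_0\sigma/n\ge\beta(w_S)+h$.

**Rounds.** In a *round*, voters $1,\dots,n$ in turn each report a profile in $\Theta^n$. Each reported profile $P$, with supporter set $W$, controls probability $\beta(|W|/n)$ of the *round lottery*:

- If $|W|\ge2n/3$, this probability goes to $F(P)$.
- Otherwise, it goes to a fixed worst candidate, according to $P$, of the first voter outside $W$.

Any remaining probability goes to a fixed member of $B$.

**The election.** Take $J\ge nb/\varepsilon_0$ precisions $h_1,\dots,h_J$, each with its own parameters, such that $h_{j+1}<\zeta_j$. Play proceeds as follows.

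1. A public lot chooses a precision uniformly and then draws its lengths.
2. The voters play $K$ rounds.
3. Each voter $i$ in turn makes a *self-report* $\theta_i\in\Theta$.

A report in a round is a *lie* if it differs from $(\theta_1,\dots,\theta_n)$. A final lot draws the winner from the following mixture.

| Component | Weight | Lottery |
|---|---|---|
| Reward | $\varepsilon_0$ | $U+v_{\theta_i}$ for a uniformly random voter $i$ |
| Last-lie penalty | $\delta$ | $U-v_{\theta_i}$ if $i$ told the last lie, and $U$ if nobody lied |
| Audit | $\delta$ | Choose one of the $Kn$ reports uniformly; use $U-v_{\theta_i}$ if it is a lie by $i$, and $U$ otherwise |
| Rounds | $1-\varepsilon_0-2\delta$ | The lottery of a uniformly random round |

The reward component proves the first claim of the proposition, with $\pi=\varepsilon_0/(2b)$.

**Regular draws.** Fix an instance with types $g_i$. Call the initial draw *regular* if both of the following hold:

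- each $g_i$ satisfies (9) with some $\theta_i^*\in\Theta$;
- none of the $nb$ numbers $\min\{g_i(c),1-g_i(c)\}$ lies in $(\zeta,h]$.

The intervals $(\zeta_j,h_j]$ are disjoint, so the draw is regular with probability at least $1-2\varepsilon_0$. Fix a regular draw and let $P^*=(\theta_i^*)_{i\in V}$. From now on, blocs are those of $P^*$.

By regularity, $\theta_i^*(c)=1$ implies $g_i(c)\ge1-\zeta$, and $\theta_i^*(c)=0$ implies $g_i(c)\le\zeta$. In both cases of the definition of $F$, every member $i$ of a bloc $S$ therefore has $g_i(F(P^*))\ge\beta(w_S)-\zeta$. We deduce:

> **(∗)** If everyone outside a bloc $S$ reports $P^*$ in a round, then each $i\in S$ values the round lottery at no more than $g_i(F(P^*))+2\zeta$.

To see this, let $S'\subseteq S$ be the voters who report something else. If $|S'|\le n/3$, the round lottery is $F(P^*)$. Otherwise, probability $\beta(1-|S'|/n)\ge1-\beta(w_S)$ goes to a candidate worth at most $\zeta$ to $i$. Her utility is then at most $\beta(w_S)+\zeta$.

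**Self-reports are truthful.** Work backwards, starting from any history. A self-report other than $\theta_i^*$ costs voter $i$ at least $\varepsilon_0\gamma/n=3\delta$ in the reward component. It gains her at most $2\delta$ from the penalty and the audit, and it leaves the round lotteries unchanged. So she always reports $\theta_i^*$. During the rounds, a lie is thus a report other than $P^*$.

**Rounds are truthful.** We show, backwards over the rounds, that nobody lies in equilibrium from the start of any round, whatever the earlier history. Fix a round and assume this for all later rounds. Moves in this round then affect only the last-lie penalty, this round's lottery, and the audit of this round's reports. The last two have total weight at most $1/K$. We make two backward inductions within the round.

*(a) At any history in the round, a voter lies only if the most recent liar belongs to her bloc.* Suppose that the most recent liar is outside the bloc of $i$, or that nobody has lied. By induction, if $i$ lies, the final liar will be in her bloc. If she tells the truth, the final liar will be outside her bloc or will not exist. By (9), lying costs her at least $\delta\gamma$ in the penalty, which exceeds her possible gain of $1/K$.

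*(b) If nobody has yet lied in this round, the current voter tells the truth.* By (a), we may assume that the most recent liar is in her bloc. By induction, telling the truth leads to a fully truthful round. If she lies, then by (a) all liars in the round belong to her bloc, and the last-lie penalty is unchanged. She gains at most $2\zeta/K$ by (∗), and loses at least $\delta\gamma/(Kn)>2\zeta/K$ in the audit.

All comparisons are strict, so they also cover mixed equilibria. Hence every SPNE produces $F(P^*)$ in every round.

**Social cost.** Let $R=\operatorname{diam}(B)$, so that each $\lambda_i\le R$. On $B$, define
$$\hat d_i=\alpha_i+2hR+\lambda_i(1-\theta_i^*).$$
Then $d_i+hR\le\hat d_i\le d_i+3hR$. It follows that $\hat d$ satisfies (1) and is compatible with $P^*$. Safety gives $\mathrm{SC}(p_{P^*})\le2\,\mathrm{SC}(o)+6hR$.

The equilibrium lottery is within total variation distance $2\varepsilon_0+2\delta\le3\varepsilon_0$ of $p_{P^*}$. Its social cost is therefore at most $2\,\mathrm{SC}(o)+9\varepsilon_0R$.

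After a regular draw, each voter's cost is the same in all SPNE. After any other draw it is at most $d_i(o)+R$. Averaging these quantities over the draws gives a cap whose average is at most $2\,\mathrm{SC}(o)+11\varepsilon_0R$. ∎

### 5.2 From Additive Error to Distortion

A small chance of electing a very distant candidate can dominate the social cost. We therefore let the voters discard such candidates by unanimous consent.

For elections $G$ and $G'$, define $[G,G']$ as follows. Voters $1,\dots,n$ in turn accept or reject. The first rejection starts a copy of $G$. If all accept, $G'$ is played.

**Lemma 7 (Unanimous consent).** *In every instance:*

1. *A cap for $G$ is a cap for $[G,G']$.*
2. *If $(z_i)$ is a cap for $G'$, and every SPNE of $G$ costs every voter $i$ more than $z_i$, then $(z_i)$ is a cap for $[G,G']$.*
3. *If $G'$ elects $o$ outright, then the constant $3n\,\mathrm{SC}(o)$ is a cap for $[G,G']$.*

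*Proof.* For the first claim, either an earlier voter starts $G$, or voter $i$ can start it herself. For the second, backward induction shows that everyone accepts.

For the third, let $p_i$ be the equilibrium lottery from voter $i$'s node, with $p_{n+1}=o$. She can accept, so $d_i(p_i)\le d_i(p_{i+1})$. By the triangle inequality, $d(o,p_i)\le d(o,p_{i+1})+2d_i(o)$. Thus $d(o,p_1)\le2n\,\mathrm{SC}(o)$. Adding $d_i(o)\le n\,\mathrm{SC}(o)$ completes the proof. ∎

*Proof of Theorem 5.* It suffices to obtain $2+2\varepsilon$ for $\varepsilon\in(0,1)$.

**Construction.** List the nonempty subsets $B_1,B_2,\dots$ of $A$ in nonincreasing order of size. Put $R_1=1$. Given $R_j$, let $G_{j,l}=G(B_l,\varepsilon/(2R_j))$, and let $\pi_j$ be the least of the associated probabilities from Proposition 6. Define
$$\mathcal E_j=[\cdots[[G_{j,1},G_{j,2}],G_{j,3}],\dots,G_{j,2^m-1}],\qquad R_{j+1}=R_j+n+3n/\pi_j.$$
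The final election draws $j$ uniformly from $\{1,\dots,\lceil3nm/\varepsilon\rceil\}$ and plays $\mathcal E_j$.

**A bound for every index.** Let $o$ be optimal. The set $\{o\}$ occurs in the list. By parts 3 and 1 of Lemma 7, every $\mathcal E_j$ has the constant cap $3n\,\mathrm{SC}(o)$. This settles the case $\mathrm{SC}(o)=0$. Otherwise, scale so that $\mathrm{SC}(o)=1$.

**A bound for most indices.** For all but at most $m$ indices $j$, no candidate has distance from $o$ in $(R_j,R_{j+1}]$. Fix such a $j$, and let $B_l=\{c:d(o,c)\le R_j\}$. By Proposition 6, $G_{j,l}$ has a cap $(z_i)$ of average at most $2+\varepsilon$. Its entries are nonnegative, so each is at most $3n$.

Every earlier set in the list contains a candidate outside $B_l$. Such a candidate is at distance more than $R_{j+1}-n>3n/\pi_j$ from every voter. Under any strategies, the election assembled from the earlier sets elects such a candidate with probability at least $\pi_j$. It therefore costs every voter more than $3n$. By parts 2 and 1 of Lemma 7, $(z_i)$ is a cap for $\mathcal E_j$. If $l=1$, part 1 alone suffices.

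**Total.** The exceptional indices have probability at most $\varepsilon/(3n)$ and cost at most $3n$. Every SPNE thus has social cost at most $2+2\varepsilon$. ∎

**Summary.** By Proposition 1 and Theorem 5, the infimum of the distortion over all elections is exactly $2$ for every even $n$ and every $m\ge2$. For odd $n$ it is at most $2$.

## 6 Conclusion

With public lots and fully informed voters who have strict preferences and minimise expected distance, the optimal distortion of multi-stage elections is $2$, in the sense of an infimum. This is also the optimal value when preferences over lotteries are handed to the designer. In this model, incentives therefore cost nothing in the worst case, while restricting the input to rankings does.

Cleveland et al. [10] showed that additional stages make strategic reasoning harder. Our results show that suitably designed stages also let that reasoning achieve a guarantee that no rule based on sincere rankings can match.

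## 7 Future Work

*Short and simple elections.* Our election is enormous, and its ballots describe the whole electorate. It remains open whether distortion close to $2$ can be reached in polynomially many stages, or with ballots that only name candidates. We also do not know whether a finite election can attain $2$ exactly for all $n$ and $m$.

*Information and costs.* The construction relies on complete information and on very small differences in utility. Private information, risk aversion and the participation costs of [10] could each change the optimal constant.
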